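\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{Lemma}{Lemma}
\newtheorem{Theorem}{Theorem}
\newtheorem{Def}{Definition}
\newcommand{\A}{\bm A}
\newcommand{\h}{\bm h}
\newcommand{\e}{\bm e}
\newcommand{\hh}{\widehat{\bm h}}
\newcommand{\zh}{\widehat{\bm z}}
\newcommand{\G}{\mathcal G}
\newcommand{\Q}{\mathcal Q}
\newcommand{\smin}{\sigma_{\min}}

\title{Crowdsourcing with Imperfect Specialists:\\ Identifiability and Optimal Rates from Pairwise Co-occurrences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Dawid-Skene model of crowdsourcing can be learned from pairwise co-occurrences of annotator responses if each of the $K$ classes has a specialist. The guarantee of Ibrahim, Fu, Kargas and Huang requires specialists of impurity $\epsilon=\mathcal O(K^{-1}\kappa^{-3})$, where $\kappa$ is the condition number of the confusion matrix being estimated. Its error bound retains a term of order at least $\sqrt K\kappa^2\epsilon$ at every sample size. In this paper, we give a polynomial-time algorithm that uses the same statistics, tolerates $\epsilon\le1/20$ for all $K$ and $\kappa$, and has limiting error $\mathcal O(\min\{\epsilon,\tau\})$. The leakage $\tau$ vanishes as soon as each possible confusion is avoided by some reasonably accurate annotator, which can happen even when the sufficiently scattered condition fails. In a random crowd, $\tau\le\epsilon$ takes $\mathcal O(\epsilon^{-1}\log K)$ annotators, while specialists of impurity $\epsilon$ take exponentially many in $K$. We also show that if every annotator shares items with specialists, then full rank and conditioning can be dropped altogether. The resulting rate is minimax optimal up to a universal constant when the specialists have constant sensitivity.
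\end{abstract}

\section{Introduction}

{\bf Background.}
Labels collected from a crowd are noisy, and combining them well requires knowing what errors each annotator makes. The Dawid-Skene model \cite{ds} describes these errors by one confusion matrix per annotator. The matrices can be identified from third-order statistics \cite{zhang,trag}, provided that many items receive at least three labels.

Ibrahim, Fu, Kargas and Huang \cite{ifkh} showed that pairs suffice if every class has a \emph{specialist}, i.e., an annotator with a response that almost always signals that class. Their algorithm, \texttt{MultiSPA}, finds such responses and treats them as ground truth. Its guarantee has three limitations. The specialists must become nearly perfect as the number of classes grows. Their mistakes pass into the estimate, whatever the sample size. Finally, the guarantee deteriorates with the condition number of the annotator being estimated, and says nothing about a spammer.

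{\bf Contributions.}
We improve Theorem~1 and Corollary~1 of \cite{ifkh} in these three respects.

Our first algorithm uses the same data as \texttt{MultiSPA} and tolerates a constant impurity. It also pools annotators who avoid different mistakes, so its error can be zero when no specialist is perfect (Theorem~\ref{thm:main}). If a set of trained annotators is known, their responses need only be correct with probability above $1/2$, and this threshold is sharp (Theorem~\ref{thm:half}). Pooling reduces the size of a random crowd needed for a given accuracy from exponential to logarithmic in the number of classes (Theorem~\ref{thm:random}).

Our second algorithm concerns the setting of \cite[Corollary~1]{ifkh}, in which every annotator shares items with specialists. It needs no rank assumption, and its error involves no condition number (Theorem~\ref{thm:free}). We prove a matching lower bound (Theorem~\ref{thm:lower}). The contribution is theoretical, and all proofs are in the supplementary materials.

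\section{Background}\label{sec:back}

{\bf The Dawid-Skene Model.}
An item has a class $Y\in[K]=\{1,\dots,K\}$, $K\ge2$, with prior probability mass function (PMF) $\bm d>\bm 0$. Given $Y$, the labels $X_1,\dots,X_M$ of the $M$ annotators are independent, and $\A_m(a,k)={\sf Pr}(X_m=a\mid Y=k)$. For $m\neq\ell$, the joint PMF of $(X_m,X_\ell)$ is therefore $\bm R_{m,\ell}=\A_m{\rm Diag}(\bm d)\A_\ell^\top$. Items are i.i.d.\ and are assigned to annotators in advance. Two distinct annotators are \emph{neighbors} if they co-label at least $S$ items, of which we use exactly $S$.

A \emph{response} $q=(\ell,a)$ is the event $X_\ell=a$. Its likelihood, probability and posterior are
\[
A(q,k)=\A_\ell(a,k),\qquad p_q=\sum_k\bm d(k)A(q,k),\qquad \h_q(k)=\frac{\bm d(k)A(q,k)}{p_q}.
\]
We ignore responses with $p_q=0$. Let $\Q_m$ be the set of responses of the neighbors of $m$. For $q\in\Q_m$, the conditional PMF of $X_m$ given $q$ is
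\begin{equation}\label{eq:z}
\bm z_{m,q}=\A_m\h_q .
\end{equation}
This is a normalized column of $\bm R_{m,\ell}$, and $\zh_{m,q}$ denotes its empirical version.

We fix $\eta\in(0,1]$ and $\delta\in(0,1)$, and measure sampling error by
\[
\nu=\sqrt{\frac{\log(4M^2K^2/\delta)}{\eta S}} .
\]
We write $\|\bm Y\|_{p,\infty}$ for the largest $\ell_p$ norm of a column of $\bm Y$, and $\bm\Pi$ for a permutation matrix. The letters $C$ and $c$ denote positive universal constants.

\begin{Def}\label{def:spec}
A response $q$ is an $\epsilon$-specialist for class $k$ if $p_q\ge\eta$ and $\h_q(k)\ge1-\epsilon$.
\end{Def}

{\bf Prior Art.}
Suppose that $\A_m$ has full rank and condition number $\kappa$, that $\Q_m$ contains an $\epsilon$-specialist for each class, and that all responses have empirical frequency at least $\eta$. For $\epsilon=\mathcal O(K^{-1}\kappa^{-3})$ and large $S$, Theorem~1 of \cite{ifkh} gives
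\begin{equation}\label{eq:old}
\min_{\bm\Pi}\|\widehat\A_m\bm\Pi-\A_m\|_{2,\infty}
=\mathcal O\Big(\sqrt K\kappa^2\max\Big\{\sigma_{\max}(\A_m)\,\epsilon,\ \frac{\sqrt{\log(1/\delta)}}{\eta\sqrt S}\Big\}\Big).
\end{equation}
The specialist condition is stated there as $A(q,k)\ge(1-\epsilon)\sum_jA(q,j)$, while the proof starts from the posteriors $\h_q$. The stated condition agrees with Definition~\ref{def:spec} for a uniform prior. In general it implies Definition~\ref{def:spec} with $\epsilon$ multiplied by $\max_k\bm d(k)/\min_k\bm d(k)$. The prior has to enter in some such way: as $\bm d\to\e_1$ with positive confusion matrices, every $\bm z_{m,q}$ tends to $\A_m(:,1)$. We therefore read \eqref{eq:old} in the posterior form.

The bound \eqref{eq:old} comes from the successive projection algorithm for nonnegative matrix factorization (NMF) \cite{gv14}. Semidefinite preconditioning reduces its noise amplification from $\kappa^2$ to $\kappa$, for perturbations of size $\mathcal O(\smin K^{-3/2})$ \cite{gv15}, and both amplification factors are tight \cite{bg}. These methods return data columns, so they inherit the impurity of the best specialist.

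Impure specialists can be handled under the sufficiently scattered condition (SSC). It requires the rows of a matrix to generate a cone containing $\{\bm x:\bm1^\top\bm x\ge\sqrt{K-1}\|\bm x\|_2\}$. Theorem~3 of \cite{ifkh} imposes the SSC on two groups of annotators. Ibrahim and Fu \cite{if21} reduced this to one group and proved local convergence of an algorithm under sparsity assumptions. Noise robustness under an expanded SSC is known for the global optimum of a nonconvex volume criterion \cite{bgs}. Other NMF methods recover faces that contain enough data points \cite{gz,ag}. Our first algorithm needs neither the SSC nor data lying exactly on a face.

\section{Proposed Approach}

{\bf Problem Formulation.}
By \eqref{eq:z}, the points $\bm z_{m,q}$ lie in the simplex whose vertices are the columns of $\A_m$. A point is near a vertex only if $K-1$ entries of $\h_q$ are small at once. It is near a facet if a single entry is small. We therefore estimate the facets and intersect them. The accuracy of this approach is governed by the following quantity.

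\begin{Def}[Leakage]
The leakage of nonempty sets of responses $\G=(\G_1,\dots,\G_K)$ is
\[
\tau(\G)=\sum_{k=1}^K\ \max_{a\ne k}\ \min_{q\in\G_a}\h_q(k).
\]
We write $\tau_m$ for its value when $\G_a$ consists of all $\frac14$-specialists for class $a$ in $\Q_m$.
\end{Def}

Thus $\tau_m=0$ if, for each ordered pair $a\ne k$, some fairly reliable response for class $a$ is never given to items of class $k$. Different pairs may be served by different annotators.

{\bf A Facet-fitting Algorithm.}
Fix $m$ and abbreviate $\zh_q=\zh_{m,q}$. Call $q\in\Q_m$ \emph{frequent} if it occurs on at least $\eta S/2$ of the items shared with $m$. The following algorithm uses only frequent responses.

\begin{center}
\fbox{\begin{minipage}{0.95\linewidth}
{\bf Algorithm 1} (\texttt{FacetFit})

\emph{Stage I: grouping.} Let $\|\bm v\|_*=\min\{\|\bm c\|_1:\sum_qc_q\zh_q=\bm v\}$. Maximizing over PMFs $\bm\lambda$, compute
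\[
\psi(q)=\max_{\bm\lambda}\Big\{\sum_r\lambda_r\|\zh_r-\zh_q\|_*-\frac{10}9\Big\|\sum_r\lambda_r\zh_r-\zh_q\Big\|_*\Big\}.
\]
Scan the responses in increasing order of $\psi$. Select $q$ if $\|\zh_q-\zh_r\|_*>1$ for all previously selected $r$, and stop after selecting $r_1,\dots,r_K$. Set $\G_a=\{q:\|\zh_q-\zh_{r_a}\|_*\le0.6\}$ and $\Delta=0.1$.

\emph{Stage II: facets.} Find $\bm P\in\mathbb R^{K\times K}$ minimizing $\max_a\max_{q\in\G_a}\|\bm P\zh_q-\e_a\|_1$. For each $k$, start from $\bm y_k=\bm0$ and repeat $\lceil2\Delta^{-1}\log S\rceil$ times the simultaneous update
\begin{equation}\label{eq:iter}
\bm y_k(a)\leftarrow\bm y_k(a)+\e_k(a)-\min_{q\in\G_a}\bm y_k^\top\bm P\zh_q,\qquad a\in[K].
\end{equation}
Let $\bm B=\bm P^\top[\bm y_1,\dots,\bm y_K]$. Rescale the columns of $\bm B^{-\top}$ to sum to one and project them, in $\ell_1$, onto the probability simplex. Call the result $\widetilde\A_m$.

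\emph{Stage III: safeguard.} For each $a$, move from $\zh_{r_a}$ straight towards $\widetilde\A_m(:,a)$, stopping on arrival or after $\ell_1$ distance $9\epsilon$. Output the endpoint as $\widehat\A_m(:,a)$.
\end{minipage}}
\end{center}

Here and below, a matrix estimate whose computation is undefined is replaced by an arbitrary column-stochastic matrix. All optimization problems above are linear programs, so the running time is polynomial.

The score $\psi(q)$ measures how widely $\zh_q$ can be split into other data points, and serves as an estimate of impurity. It combines an atomic norm \cite{crpw} with the idea of testing for vertices by linear programming \cite{agkm}. The fixed point of \eqref{eq:iter} is a hyperplane tangent to all groups except $\G_k$.

The closest earlier method is \texttt{HyperCSI} \cite{hcsi}, which fits each facet through one extreme point from each of $K-1$ regions. It chooses these points in a single pass, and its guarantee is asymptotic, for data drawn from a density that is positive throughout the simplex. Uniqueness of common tangents to well-separated sets, and their relation to Bellman-type equations, are also known \cite{bhj,bfg}. We add a preconditioner that makes the iteration contract, a way to find the groups, and a finite-sample analysis.

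\begin{Theorem}\label{thm:main}
Let ${\rm rank}(\A_m)=K$, and let $\Q_m$ contain an $\epsilon$-specialist for every class, where $\epsilon\le1/20$. With probability at least $1-\delta$, the output of \texttt{FacetFit} satisfies
\begin{equation}\label{eq:new}
\min_{\bm\Pi}\|\widehat\A_m\bm\Pi-\A_m\|_{1,\infty}\le C\Big(\min\{\epsilon,\tau_m\}+\frac{K\nu}{\smin(\A_m)}\Big).
\end{equation}
\end{Theorem}

The proof is in Sec.~\ref{app:main}. Compared with \eqref{eq:old}, the norm is stronger and the admissible impurity is a constant. The first term has no factor depending on $K$ or $\kappa$, and its order is optimal (Sec.~\ref{app:lower}). In the setting of \eqref{eq:old} we have $\eta\le1/K$ and $1/\smin(\A_m)\le\kappa$, so the second term is at most $\sqrt K\kappa\sqrt{\log(4M^2K^2/\delta)}/(\eta\sqrt S)$. This saves a factor $\kappa$. The larger logarithm pays for a union bound over responses, which \eqref{eq:old} does not include. Either bound in the minimum is available without knowing $\epsilon$: Stage~I alone attains the first, and the input $\epsilon=1/20$ attains the second.

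If $\tau_m=0$, the error tends to zero as $S\to\infty$. Hence $\A_m$ is identifiable within this class of models, even though no specialist need be perfect. The class contains models that violate the SSC (Sec.~\ref{app:ex}).

The constant $1/20$ is needed only to find the groups among arbitrary annotators. If some annotators are known to be trained, we may let $\G_a$ collect their responses ``$a$'' and run Stage~II directly.

\begin{Theorem}\label{thm:half}
Let ${\rm rank}(\A_m)=K$ and $\Delta\in(0,1]$. Suppose we are given nonempty sets $\G_a\subseteq\Q_m$ such that $p_q\ge\eta$ and $\h_q(a)\ge(1+\Delta)/2$ for all $a\in[K]$ and $q\in\G_a$. With probability at least $1-\delta$, Stage~II gives
\[
\|\widetilde\A_m-\A_m\|_{1,\infty}\le\frac{16}\Delta\Big(\tau(\G)+\frac{12K\nu}{\smin(\A_m)}\Big).
\]
If $(1+\Delta)/2$ is replaced by any number below $1/2$, then $\A_m$ need not be identifiable up to permutation, even when $K=3$, $\tau(\G)=0$ and all pairwise PMFs are known exactly.
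\end{Theorem}

The proof is in Sec.~\ref{app:half}. The next result compares how quickly leakage and impurity decrease as annotators are added.

\begin{Theorem}\label{thm:random}
Let $\bm d$ be uniform. Let $m$ have $T$ neighbors whose off-diagonal confusion probabilities are independent and uniform on $[0,\frac1{3(K-1)}]$, with diagonal entries making the columns sum to one. Let $\G_a$ collect their responses ``$a$''. Then these sets satisfy the assumptions of Theorem~\ref{thm:half} with $\Delta=\frac13$ and $\eta=\frac2{3K}$, and with probability at least $1-\delta$,
\[
\tau(\G)\le\frac{\log(K^2/\delta)}T .
\]
In contrast, for $\epsilon\le1/2$, an $\epsilon$-specialist for a given class exists in $\Q_m$ with probability at most $T(4{\rm e}\epsilon)^{K-1}$.
\end{Theorem}

With exact co-occurrences, Stage~II thus reaches error $\mathcal O(\epsilon)$ with $\epsilon^{-1}\log(K^2/\delta)$ annotators. Consider instead any method that returns convex combinations of the $\bm z_{m,q}$, such as \texttt{MultiSPA} or its preconditioned variants. Its error exceeds $\smin(\A_m)\epsilon$ unless $\epsilon$-specialists exist, so it needs $\Omega((4{\rm e}\epsilon)^{-(K-1)})$ annotators. The proof is in Sec.~\ref{app:random}, which also treats the simplified random model of \cite[Theorem~2]{ifkh}.

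\section{Conditioning-free Algorithm}

The assumption ${\rm rank}(\A_m)=K$ cannot simply be removed if one uses only the co-occurrences involving $m$ (Sec.~\ref{app:ex}). To estimate the whole model, however, \cite[Corollary~1]{ifkh} assumes that \emph{every} annotator has specialists among its neighbors. In that case the specialists can certify one another, and $\A_m$ plays no part in finding them.

\begin{Def}
An $\epsilon$-specialist $q$ for class $k$ has sensitivity $\rho$ if $A(q,k)\ge\rho$ and $A(q,j)\le A(q,k)/2$ for all $j\ne k$.
\end{Def}

The second inequality follows from the condition stated in \cite{ifkh} when $\epsilon\le1/3$. Given that inequality, $A(q,k)\ge p_q$, so $\rho=\eta$ is always admissible. The ideal specialists of \cite{ifkh} have $\rho=1$.

\begin{center}
\fbox{\begin{minipage}{0.95\linewidth}
{\bf Algorithm 2} (\texttt{TwinTest}), with $u=\epsilon+18\nu/\sqrt\rho$

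1. Keep the responses that are frequent for every neighbor of their annotator. For kept $q=(\ell,a)$ and kept $r\in\Q_\ell$, let $\widehat z(q|r)=\zh_{\ell,r}(a)$ and $\widehat\alpha_q=\max_r\widehat z(q|r)$. Then discard all $q$ with $\widehat\alpha_q<\rho/2$, and set $\widehat c(q|r)=\widehat z(q|r)/\widehat\alpha_q$.

2. For remaining responses of neighboring annotators, say that $q$ and $r$ are \emph{twins} if both $\widehat c(q|r)$ and $\widehat c(r|q)$ are at least $1-2u$. Say that $r$ \emph{implies} $q$ if $\widehat c(q|r)\ge0.8$. Discard all responses without a twin.

3. Accept a remaining $q$ if it implies every remaining $r$ that implies it.

4. For each $m$, output $K$ of the points $\zh_{m,q}$ with $q\in\Q_m$ accepted, chosen by Euclidean farthest-first traversal \cite{gon}.

4$'$. If all annotators are neighbors, do the following instead. Join accepted responses that imply each other, and number the connected components. Set $\widehat\A_m(:,k)=\zh_{m,q}$ for any $q\in\Q_m$ in component $k$. Set $\widehat{\bm d}(k)=\widehat p_q/\widehat\alpha_q$ for any $q$ in component $k$, where $\widehat p_q$ is its frequency on the items shared with one neighbor.
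\end{minipage}}
\end{center}

Steps 1--3 take $\mathcal O(K^2)$ operations per pair of neighbors, which is linear in the size of the co-occurrence tables. The idea of finding anchors by comparing row maxima is due to Bing, Bunea and Wegkamp \cite{bbw} for topic models, and to Bing et al.\ \cite{love} for factor models. Those works assume exact anchors and observe all pairs. With impure specialists, a slight leak into a rare class can dominate a row maximum. Step~2 removes such responses before they can cause a specialist to be rejected in Step~3.

\begin{Theorem}\label{thm:free}
Suppose that, for every $m$ and $k$, the set $\Q_m$ contains an $\epsilon$-specialist for class $k$ with sensitivity $\rho$. The confusion matrices may have any rank. Put
\[
\mathcal E=C\Big(\epsilon+\sqrt{\frac{\log(4M^2K^2/\delta)}{\rho\eta S}}\Big).
\]
With probability at least $1-\delta$, the output of \texttt{TwinTest} satisfies the following.

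(i) For every $m$, the sets of columns of $\widehat\A_m$ and $\A_m$ are within Euclidean Hausdorff distance $\mathcal E$. In particular, $\min_{\bm\Pi}\|\widehat\A_m\bm\Pi-\A_m\|_{2,\infty}\le\mathcal E$ if the columns of $\A_m$ are more than $2\mathcal E$ apart.

(ii) If all annotators are neighbors, then, with no separation assumption,
\[
\min_{\bm\Pi}\max_m\|\widehat\A_m\bm\Pi-\A_m\|_{2,\infty}\le\mathcal E .
\]
If also $u\le10^{-3}$, this bound holds with a permutation under which each entry of $\widehat{\bm d}$ has relative error at most $\mathcal E$.
\end{Theorem}

The proof is in Sec.~\ref{app:free}. Even for $\rho=\eta$, the factor $\sqrt K\kappa^2$ of \eqref{eq:old} has disappeared. For constant $\rho$, the rate in (ii) is optimal in all of $\epsilon,\eta,S,M,K$ and $\delta$, as we prove in Sec.~\ref{app:lower}.

\begin{Theorem}\label{thm:lower}
Let $M\ge3$, $K\ge2$, $\eta\le1/K$, $\epsilon\in[0,1]$ and $\delta\le1/8$. Suppose that each pair of annotators labels its own $S$ items. For every estimator, there is a model satisfying the assumptions of Theorem~\ref{thm:free} with $\rho=1/2$ in which, with probability greater than $\delta$,
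\[
\min_{\bm\Pi}\max_m\|\widehat\A_m\bm\Pi-\A_m\|_{2,\infty}\ge c\min\{1,\epsilon+\nu\}.
\]
\end{Theorem}

\section{Conclusion}

We have shown that the accuracy of efficient pairwise methods is not limited by the purity of the best specialist. Constant impurity is enough to locate the facets of the latent simplex, and the remaining bias is controlled by the confusions that no reliable annotator avoids. When specialists share items with every annotator, we have also removed all rank and conditioning assumptions and determined the minimax rate for constant sensitivity. We have not determined the optimal dependence on $K$ in the sampling term of \eqref{eq:new}, or the optimal dependence on small $\rho$ in Theorem~\ref{thm:free}.

\appendix
\bigskip
\begin{center}{\bf Supplementary Materials}\end{center}

\section{Concentration of the Co-occurrences}

All our upper bounds on the estimation error are trivial if $\nu>1/4$, so we assume $\nu\le1/4$ when proving them. They are deterministic consequences of the following event.

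\begin{Lemma}\label{lem:conc}
With probability at least $1-\delta$, the following holds for all $m$ and $q\in\Q_m$, where $n$ counts the occurrences of $q$ on the items shared with $m$. If $p_q\ge\eta$, then $n\ge\eta S/2$. If $n\ge\eta S/2$, then for all $a$,
\[
|n/S-p_q|\le4\nu p_q,\qquad\|\zh_{m,q}-\bm z_{m,q}\|_2\le3\nu,\qquad
|\zh_{m,q}(a)-\bm z_{m,q}(a)|\le2\nu\sqrt{\bm z_{m,q}(a)}+2\nu^2 .
\]
\end{Lemma}

\begin{proof}
Let $L=\log(4M^2K^2/\delta)\ge1$. By Bernstein's inequality, the mean of $n'$ independent Bernoulli$(p)$ variables is within $\sqrt{2pL/n'}+L/n'$ of $p$, except with probability $2{\rm e}^{-L}$. Thus $|n/S-p_q|\le\nu\sqrt{2\eta p_q}+\eta\nu^2$. Since $\nu\le1/4$, this gives $n\ge\eta S/2$ when $p_q\ge\eta$, and $n<\eta S/2$ when $p_q<\eta/4$. For $p_q\ge\eta/4$ the deviation is at most $4\nu p_q$.

Condition on the set of items on which $q$ occurs. The labels of $m$ on these items are i.i.d.\ with PMF $\bm z_{m,q}$, so Bernstein's inequality gives the entrywise bound. The $\ell_2$ error has mean at most $1/\sqrt n$ and changes by at most $\sqrt2/n$ when one label changes. By McDiarmid's inequality it is at most $(1+\sqrt L)/\sqrt n\le3\nu$, except with probability ${\rm e}^{-L}$. The total failure probability is at most $M^2K(2K+3){\rm e}^{-L}\le\delta$.
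\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

Write $\A=\A_m$, $\hh_q=\A^{-1}\zh_q$ and $\zeta=3K\nu/\smin(\A)$. By Lemma~\ref{lem:conc}, every frequent $q$ satisfies
\begin{equation}\label{eq:noise}
\|\hh_q-\h_q\|_\infty\le\zeta/K,\qquad\|\hh_q-\h_q\|_1\le\zeta .
\end{equation}
As $\A$ is column-stochastic, $\|\A\bm x\|_1\le\|\bm x\|_1$ and $\smin(\A)\le1$. In particular, $1/S\le\nu\le\zeta/K$.

\subsection{Recovering the Facets}

\begin{Lemma}\label{lem:facet}
Let $\G_1,\dots,\G_K$ be nonempty sets of frequent responses with $\h_q(a)\ge(1+\Delta)/2$ for $q\in\G_a$. Under \eqref{eq:noise}, Stage~II gives $\|\widetilde\A_m-\A\|_{1,\infty}\le16(\tau(\G)+4\zeta)/\Delta$.
\end{Lemma}

\begin{proof}
Put $s=2(\tau(\G)+4\zeta)/\Delta$. The claimed bound is $8s$, so we may assume $s\le1/4$, and hence $\zeta\le\Delta/32$. With $\beta=1-\Delta/2$,
\begin{equation}\label{eq:dom}
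\|\hh_q-\e_a\|_1\le1-\Delta+\zeta\le\beta\qquad(q\in\G_a).
\end{equation}

\emph{Convergence.} By \eqref{eq:dom}, the choice $\bm P=\A^{-1}$ has objective value at most $\beta$, and so does the minimizer. The update \eqref{eq:iter} can be written as
\[
\bm y_k(a)\leftarrow\e_k(a)-\min_{q\in\G_a}\bm y_k^\top(\bm P\zh_q-\e_a).
\]
It is therefore a $\beta$-contraction in $\ell_\infty$. Its first step has length one. After $\lceil2\Delta^{-1}\log S\rceil$ steps, a further step would have length at most $\omega:=1/S$. Fix $k$ and let $\bm x=\A^\top\bm P^\top\bm y_k$ and $f_a=\min_{q\in\G_a}\bm x^\top\hh_q$. The bound on the step length and \eqref{eq:dom} give
\begin{equation}\label{eq:res}
|f_a-\e_k(a)|\le\omega,\qquad|f_a-\bm x(a)|\le\beta\|\bm x\|_\infty\qquad(a\in[K]),
\end{equation}
where $\omega\le\zeta/K\le\Delta/64$.

\emph{Orientation.} Taking $a=k$ in \eqref{eq:res} gives $\|\bm x\|_\infty\ge(1-\omega)/2\ge1/3$. For $a\ne k$,
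\[
|\bm x(a)|\le\omega+\beta\|\bm x\|_\infty<\|\bm x\|_\infty .
\]
Hence $|\bm x(k)|=\|\bm x\|_\infty$. Since $f_k>0$ and $|f_k-\bm x(k)|<|\bm x(k)|$, the entry $\bm x(k)$ is positive, so $\bm x(k)\ge1/3$.

\emph{Error of one facet.} Let $\bm v_k=\bm x/\bm x(k)-\e_k$, so that $\bm v_k(k)=0$. For $a\ne k$,
\[
\frac{f_a}{\bm x(k)}=\bm v_k(a)+\min_{q\in\G_a}\big\{\hh_q(k)+\bm v_k^\top(\hh_q-\e_a)\big\}.
\]
The left side has absolute value at most $3\omega$. Let $\mu_k=\max_{a\ne k}\min_{q\in\G_a}\h_q(k)$. By \eqref{eq:noise}, $|\min_{q\in\G_a}\hh_q(k)|\le\mu_k+\zeta/K$. Together with \eqref{eq:dom}, this yields $|\bm v_k(a)|\le\mu_k+4\zeta/K+\beta\|\bm v_k\|_\infty$. Maximizing over $a$,
\[
\|\bm v_k\|_\infty\le\frac2\Delta\Big(\mu_k+\frac{4\zeta}K\Big).
\]

\emph{Intersecting the facets.} Let $\bm V$ have rows $\bm v_k^\top$. Summing over $k$ gives $\|\bm V\|_{1,\infty}\le s$, and this is the operator norm on $\ell_1$. We have $\bm B^\top\A=\bm\Lambda(\bm I+\bm V)$ with $\bm\Lambda$ positive and diagonal. Thus $\bm B$ is invertible, and column $a$ of $\bm B^{-\top}$ is a positive multiple of
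\[
\A(\bm I+\bm V)^{-1}\e_a=\A(\e_a+\bm b),\qquad\|\bm b\|_1\le\frac s{1-s}.
\]
After rescaling it equals $\A(\e_a+\bm b)/(1+\bm1^\top\bm b)$. Its $\ell_1$ distance from $\A\e_a$ is at most $2\|\bm b\|_1/(1-\|\bm b\|_1)\le4s$. Projection onto the simplex at most doubles this distance.
\end{proof}

\subsection{Finding the Groups}

\begin{Lemma}\label{lem:group}
Assume the hypotheses of Theorem~\ref{thm:main}, the event of Lemma~\ref{lem:conc}, and $\zeta\le10^{-3}$. After relabeling the classes, the output of Stage~I satisfies the following for every $a$:
\begin{itemize}
\item[(a)] $\|\zh_{r_a}-\A(:,a)\|_1\le9\epsilon+21\zeta$;
\item[(b)] $\G_a$ contains every $\frac14$-specialist for class $a$ in $\Q_m$;
\item[(c)] $\h_q(a)\ge0.55$ for all $q\in\G_a$.
\end{itemize}
\end{Lemma}

\begin{proof}
Let $q_1,\dots,q_K$ be $\epsilon$-specialists for the $K$ classes. They are frequent, and $\bm H=[\hh_{q_1},\dots,\hh_{q_K}]$ satisfies $\|\bm H-\bm I\|_{1,\infty}\le0.1+\zeta$. Using $\|\hh_q\|_1\le1+\zeta$ for the lower bound and the coefficients $\bm H^{-1}\bm x$ for the upper bound,
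\[
\frac{\|\bm x\|_1}{1+\zeta}\le\|\A\bm x\|_*\le\frac{\|\bm x\|_1}{0.9-\zeta}.
\]
For a PMF $\bm\lambda$, write $\h_\lambda=\sum_r\lambda_r\h_r$ and $\zh_\lambda=\sum_r\lambda_r\zh_r$. Let $D=\|\h_\lambda-\h_q\|_1\le2$. By \eqref{eq:noise}, $\|\A^{-1}(\zh_\lambda-\zh_q)\|_1$ is within $2\zeta$ of $D$. Hence
\begin{equation}\label{eq:metric}
D-4\zeta\le\|\zh_\lambda-\zh_q\|_*\le\tfrac{10}9D+5\zeta .
\end{equation}

We compare $\psi(q)$ with the Gini impurity $\gamma_q=1-\|\h_q\|_2^2$. Since $\|\e_k-\h_q\|_1=2(1-\h_q(k))$, convexity gives
\[
\sum_r\lambda_r\|\h_r-\h_q\|_1\le2(1-\h_\lambda^\top\h_q)=2\gamma_q+2(\h_q-\h_\lambda)^\top\h_q\le2\gamma_q+D .
\]
The last step holds because $\h_q-\h_\lambda$ sums to zero and $\h_q\in[0,1]^K$. Now \eqref{eq:metric} yields $\psi(q)\le\frac{20}9\gamma_q+10\zeta$.

For a lower bound, put mass $\h_q(k)$ on $q_k$. Then $\sum_r\lambda_r\|\h_r-\h_q\|_1\ge2\gamma_q-2\epsilon$ and $D\le2\epsilon$, so
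\[
\psi(q)\ge2\gamma_q-2\epsilon-4\zeta-\tfrac{10}9\big(\tfrac{20}9\epsilon+5\zeta\big)\ge2\gamma_q-b,\qquad b:=4.5\epsilon+10\zeta\le0.235 .
\]

Since $\gamma_{q_k}\le2\epsilon$, each $q_k$ has $\psi(q_k)\le b$. Conversely, $\psi(q)\le b$ implies $\gamma_q\le b$. The quantity $i_q=1-\max_k\h_q(k)$ satisfies both $i_q\le\gamma_q$ and $2i_q(1-i_q)\le\gamma_q$. So $\psi(q)\le b$ implies $i_q\le\min\{b,0.14\}$.

For any two PMFs and any $a$,
\begin{equation}\label{eq:tv}
2|\h(a)-\h'(a)|\le\|\h-\h'\|_1\le2\big(1-\min\{\h(a),\h'(a)\}\big).
\end{equation}
Consider two responses with $\psi\le b$. Their posteriors are within $0.28$ in $\ell_1$ if they have the same dominant class, and at least $1.44$ apart otherwise. By \eqref{eq:metric}, the scan selects exactly one such response per class and then stops. Label the classes so that $r_a$ has dominant class $a$. Then $\|\zh_{r_a}-\A(:,a)\|_1\le2b+\zeta$, which is (a).

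A $\frac14$-specialist $q$ for class $a$ is frequent and has $\|\h_q-\h_{r_a}\|_1\le1/2$. Hence $\|\zh_q-\zh_{r_a}\|_*\le5/9+5\zeta<0.6$, which is (b). Finally, $q\in\G_a$ implies $\|\h_q-\h_{r_a}\|_1\le0.604$. By \eqref{eq:tv}, $\h_q(a)\ge0.86-0.302>0.55$, which is (c).
\end{proof}

\subsection{Proof of the Theorem}

If $\zeta>10^{-3}$, the claim is trivial because the error is at most $2$. Otherwise Lemma~\ref{lem:group} gives $\tau(\G)\le\tau_m$ and lets us apply Lemma~\ref{lem:facet} with $\Delta=0.1$. Each column of $\widetilde\A_m$ therefore has error at most $E=160(\tau_m+4\zeta)$.

The column $\widehat\A_m(:,a)$ is within $9\epsilon$ of $\zh_{r_a}$, so its error is at most $18\epsilon+21\zeta$. Also, $\|\zh_{r_a}-\widetilde\A_m(:,a)\|_1\le9\epsilon+21\zeta+E$. Stage~III thus ends within $E+21\zeta$ of $\widetilde\A_m(:,a)$, so the error is also at most $2E+21\zeta$. The two bounds together give \eqref{eq:new}. \qed

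\section{Proof of Theorem~\ref{thm:half}}\label{app:half}

The upper bound follows from Lemmas~\ref{lem:conc} and~\ref{lem:facet}.

For sharpness, fix $s\in(0,1/2)$. Let $\bm J$ be the $3\times3$ cyclic shift, with $\bm J(a,a+1)=1$ and indices modulo $3$. Put
\[
\bm U=(\tfrac12+s)\bm I+(\tfrac12-s)\bm J,\qquad\bm U'=(\tfrac12-s)\bm I+(\tfrac12+s)\bm J=\bm J\bm U^\top,\qquad\bm O=\bm U^{-1}\bm U'.
\]
Circulant matrices commute, so $\bm O$ is orthogonal, and $\bm1^\top\bm O=\bm1^\top$. It is not a permutation matrix. Indeed, corresponding columns of $\bm U$ and $\bm U'$ have the same support, the three supports are distinct, and $\bm U\ne\bm U'$.

Take a uniform prior, $m=3$ and $\G_a=\{(1,a),(2,a)\}$. Consider the two models
\[
(\A_1,\A_2,\A_3)=\big(\bm U,\ \bm J^\top\bm U,\ \tfrac14(\bm1\bm1^\top+\bm I)\big)
\quad\text{and}\quad
\big(\bm U',\ \bm J^\top\bm U',\ \tfrac14(\bm1\bm1^\top+\bm O)\big).
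\]
All six matrices are invertible and doubly stochastic, so their rows are the posteriors. The second triple is the first multiplied on the right by $\bm O$. Hence all pairwise PMFs agree, while the two versions of $\A_3$ do not differ by a permutation. In both models the members of $\G_a$ have supports $\{a,a+1\}$ and $\{a-1,a\}$, and put mass at least $1/2-s$ on $a$. Thus $\tau(\G)=0$. Since $s$ can be arbitrarily small, the claim follows. \qed

\section{Proof of Theorem~\ref{thm:random}}\label{app:random}

In each neighbor's matrix, every diagonal entry is at least $2/3$, and the off-diagonal entries of a row sum to at most $1/3$. For $q=(\ell,a)$ it follows that $p_q\ge\frac2{3K}$, $\h_q(a)\ge\frac23$ and $\h_q(k)\le\frac32\A_\ell(a,k)$.

Let $x=\log(K^2/\delta)/T$. For fixed $a\ne k$, the probability that $\min_\ell\A_\ell(a,k)>\frac x{3(K-1)}$ is at most ${\rm e}^{-xT}=\delta/K^2$. Outside these events, $\tau(\G)\le\frac{Kx}{2(K-1)}\le x$.

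For $\epsilon\le1/2$, only a response ``$a$'' can be an $\epsilon$-specialist for class $a$. Its row sums to at most $4/3$, so its off-diagonal entries must sum to at most $4\epsilon/3$. By the volume formula for a simplex, this has probability at most
\[
\frac{(4\epsilon(K-1))^{K-1}}{(K-1)!}\le(4{\rm e}\epsilon)^{K-1}.
\]
A union bound over the $T$ neighbors finishes the proof. \qed

{\bf The uniform model.} Theorem~2 of \cite{ifkh} draws $n$ posteriors uniformly from the simplex and disregards their frequencies. Its sufficient $n$ grows as $\epsilon^{-2(K-1)}$. In that model ${\sf Pr}(\h(a)\ge19/20)=20^{-(K-1)}$. Moreover, for $a\ne k$ and $\epsilon\le1/2$,
\[
{\sf Pr}\big(\h(a)\ge\tfrac34,\ \h(k)\le\tfrac\epsilon K\big)=4^{-(K-1)}\big(1-(1-4\epsilon/K)^{K-1}\big)\ge4^{-(K-1)}\epsilon .
\]
By a union bound over $K^2$ events, $n\ge(20^{K-1}+4^{K-1}/\epsilon)\log(K^2/\delta)$ gives $\frac1{20}$-specialists and $\tau_m\le\epsilon$ with probability at least $1-\delta$. The exponent of $1/\epsilon$ thus drops from $2(K-1)$ to $1$ in that model as well.

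\section{Proof of Theorem~\ref{thm:free}}\label{app:free}

We may assume $u\le10^{-3}$, since otherwise the claims are trivial. We work on the event of Lemma~\ref{lem:conc}. In this section, ``specialist'' means an $\epsilon$-specialist with sensitivity $\rho$. Put
\[
\alpha_q=\max_kA(q,k),\qquad\bm g_q(k)=\frac{A(q,k)}{\alpha_q}\in[0,1],\qquad w_q=\frac{p_q}{\alpha_q}=\sum_k\bm d(k)\bm g_q(k).
\]
Then $\h_q(k)=\bm d(k)\bm g_q(k)/w_q$. For responses of distinct annotators, define
\[
c(q|r)=\frac{{\sf Pr}(q\mid r)}{\alpha_q}=\bm g_q^\top\h_r=\frac1{w_r}\sum_k\bm d(k)\bm g_q(k)\bm g_r(k).
\]

{\bf Accuracy of $\widehat c$.}
Let $\theta=\nu/\sqrt\rho$. Since ${\sf Pr}(q\mid r)\le\alpha_q$, Lemma~\ref{lem:conc} gives
\[
|\widehat z(q|r)-{\sf Pr}(q\mid r)|\le3\theta\max\{\alpha_q,\rho\}.
\]
The maximum defining $\widehat\alpha_q$ includes a specialist $r$ for a class maximizing $A(q,\cdot)$, and for this $r$ we have ${\sf Pr}(q\mid r)\ge(1-\epsilon)\alpha_q$. It follows that all specialists pass Step~1, and that every $q$ passing Step~1 has $\alpha_q\ge\rho/3$. For such $q$, the displayed error is at most $9\theta\alpha_q$, and $|\widehat\alpha_q/\alpha_q-1|\le\epsilon+9\theta$. As $\widehat c\le1$,
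\begin{equation}\label{eq:c}
|\widehat c(q|r)-c(q|r)|\le\epsilon+18\theta=u .
\end{equation}

{\bf Twins.}
Every specialist has a neighboring specialist for the same class. For this pair both values of $c$ are at least $1-\epsilon$, so they are twins. Thus all specialists pass Step~2.

Now let $q,r$ be any twins, and let $W=\sum_k\bm d(k)\bm g_q(k)\bm g_r(k)\le w_q$. By \eqref{eq:c}, $W\ge(1-3u)\max\{w_q,w_r\}$. For $x,y\in[0,1]$ we have $x(1-x)\le x(1-y)+y(1-x)$. Therefore
\[
\sum_k\bm d(k)\bm g_q(k)(1-\bm g_q(k))\le(w_q-W)+(w_r-W)\le3u\Big(1+\frac1{1-3u}\Big)w_q .
\]
Hence every $q$ passing Step~2 satisfies
\begin{equation}\label{eq:flat}
\sum_k\h_q(k)(1-\bm g_q(k))\le7u .
\end{equation}

{\bf Acceptance.}
If $r$ implies a specialist $q$ for class $k$, then $0.8-u\le c(q|r)\le(1+\h_r(k))/2$. Thus
\begin{equation}\label{eq:maj}
r\text{ implies a specialist for class }k\quad\Longrightarrow\quad\h_r(k)>1/2 .
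\end{equation}

We first show that every specialist $q$, say for class $k$, is accepted. Let $r$ pass Step~2 and imply $q$. By \eqref{eq:maj} and \eqref{eq:flat}, $\bm g_r(k)\ge1-14u$. So $\widehat c(r|q)\ge(1-\epsilon)(1-14u)-u\ge0.8$, and $q$ implies $r$.

Conversely, let $q$ be accepted, and let $k$ be any class with $\bm g_q(k)\ge0.9$. A neighboring specialist $r$ for class $k$ has $\widehat c(q|r)\ge0.9(1-\epsilon)-u\ge0.8$. Since $q$ is accepted, it implies $r$, and \eqref{eq:maj} gives $\h_q(k)>1/2$. There is therefore exactly one such $k$, which we call the class of $q$. By \eqref{eq:flat},
\begin{equation}\label{eq:pure}
\bm g_q(k)=1,\qquad\h_q(k)\ge1-70u\ge0.93 .
\end{equation}
Consequently, whenever $q\in\Q_m$,
\begin{equation}\label{eq:col}
\|\zh_{m,q}-\A_m(:,k)\|_2\le140u+3\nu\le143u=:E .
\end{equation}

{\bf Step 4.}
By \eqref{eq:col}, every candidate point is within $E$ of a true column. Since specialists are accepted, every true column is within $E$ of a candidate. Suppose that some candidate is more than $2E$ away from all $K$ chosen points. By the farthest-first rule, these $K+1$ points are then pairwise more than $2E$ apart. This is impossible because two of them have the same class. So the Hausdorff distance is at most $3E$. If the true columns are more than $2\mathcal E$ apart, no estimated column is within $\mathcal E$ of two of them, which gives the matching in (i).

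{\bf Step 4$'$.}
Let $q,r$ be accepted responses of distinct annotators. If they have the same class, they imply each other by \eqref{eq:c} and \eqref{eq:pure}. Suppose instead that $q$ has class $k$, that $r$ has class $j\ne k$, and that they imply each other. Then $0.8-u\le c(q|r)\le\bm g_q(j)+0.07$, so $\bm g_q(j)\ge0.7$. Likewise $\bm g_r(k)\ge0.7$. This gives the contradiction
\[
0.49\le\bm g_q(j)\bm g_r(k)=\frac{\h_q(j)\h_r(k)}{\h_q(k)\h_r(j)}\le\Big(\frac{0.07}{0.93}\Big)^2 .
\]
Each class has specialists belonging to at least two annotators, because the hypothesis also applies to the annotator of any specialist. The components are therefore exactly the $K$ classes, and each meets every $\Q_m$. Now \eqref{eq:col} gives the bounds on the confusion matrices in (i) and (ii).

Finally, \eqref{eq:pure} gives $p_q/\alpha_q=\bm d(k)/\h_q(k)$ with $\h_q(k)\ge1-70u$. The estimates $\widehat p_q$ and $\widehat\alpha_q$ each have relative error at most $u$. Hence $\widehat{\bm d}(k)$ has relative error $\mathcal O(u)$. \qed

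\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

It suffices to prove the lower bounds $c\epsilon$ and $c\min\{1,\nu\}$ separately.

{\bf The impurity term.}
Let $t=\epsilon/4$ and $b=2t(1-t)\le3/8$. We define two models, in each of which all annotators are identical. Classes $3,\dots,K$ have prior $1/K$ and are labeled perfectly. On classes $1$ and $2$, the confusion matrices and prior weights are
\[
\begin{bmatrix}1-t&t\\t&1-t\end{bmatrix},\quad\frac1K(1,1)
\qquad\text{and}\qquad
\begin{bmatrix}1&b\\0&1-b\end{bmatrix},\quad\frac1K\Big(\frac{1-2b}{1-b},\frac1{1-b}\Big).
\]
Condition on $Y\in\{1,2\}$, which has probability $2/K$ in both models. In both, an annotator answers $2$ with probability $1/2$, and two annotators both answer $2$ with probability $(1-b)/2$. The data therefore have the same law.

Every response has probability $1/K$, impurity at most $\max\{t,b/(1-b)\}\le\epsilon$, and sensitivity $1/2$. The column $\e_1$ of the second model is at distance at least $\sqrt2\,t$ from every column of the first. So in one of the models the error is at least $t/\sqrt2$ with probability at least $1/2$.

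For $\epsilon\le1/20$, both models also have full rank and $\tau_m\le\epsilon$. Applying the construction at the smaller of two prescribed bounds on impurity and leakage shows that the first term of \eqref{eq:new} has the optimal order.

{\bf The sampling term.}
Let $\bm d(k)=\eta$ for $k<K$, so that $\bm d(K)\ge\eta$. In the base model, $\A_1=\A_2=\bm I$, and all columns of all other confusion matrices equal $(\e_1+\e_2)/2$. Put
\[
N=(M-2)(K-1)\ge\frac{MK}6,\qquad s=\min\Big\{\frac14,\sqrt{\frac{\log(N/\delta)}{64\eta S}}\Big\}.
\]
There is one alternative model for each $m\ge3$ and $k<K$. It adds $s(\e_1-\e_2)$ to column $k$ of $\A_m$ and subtracts $s\eta\,\bm d(K)^{-1}(\e_1-\e_2)$ from column $K$. In all these models, annotators $1$ and $2$ supply the required specialists.

The marginal of $X_m$ is unchanged, so only the pairs $(1,m)$ and $(2,m)$ change their law. Let $P_0$ be the law of the data in the base model and $P_i$ its law in an alternative. Bounding the Kullback-Leibler divergence by the $\chi^2$ divergence within each class,
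\[
{\sf KL}(P_i\|P_0)\le2S\Big(4\eta s^2+\frac{4\eta^2s^2}{\bm d(K)}\Big)\le16\eta Ss^2\le\tfrac14\log(N/\delta).
\]

Let $F_i$ be the event that the error relative to model $i$ is below $s/\sqrt2$. These events are disjoint, since $\A_1=\bm I$ fixes the permutation and any two models differ by at least $\sqrt2\,s$ in some column. Suppose that $P_i(F_i)\ge1-\delta$ for $i=0,\dots,N$. Then $P_0(F_i)\le\delta/N$ for some $i\ge1$, and the data-processing inequality gives
\[
{\sf KL}(P_i\|P_0)\ge(1-\delta)\log(N/\delta)-\log2\ge\tfrac12\log(N/\delta),
\]
a contradiction. Finally, $\log(4M^2K^2/\delta)\le5\log(N/\delta)$, so $s\ge c\min\{1,\nu\}$. \qed

\section{Two Examples}\label{app:ex}

{\bf Zero leakage without the SSC.}
Let $K\ge7$ and let $\bm d$ be uniform. For each ordered pair $a\ne k$, take two annotators whose only zero entry is $(a,k)$. Choose their matrices close to $\bm I+\frac14(\e_a-\e_2)\e_2^\top$ if $k=1$ and $a\ge3$, and close to $\bm I$ otherwise. With $\eta=1/(2K)$, Theorem~\ref{thm:main} applies to every $m$, and $\tau_m=0$.

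Every response with $\h_q(1)=0$ has a posterior close to $\e_2$ or to $0.8\e_a+0.2\e_2$. Hence it has $\h_q(2)>1/6\ge1/(K-1)$. The vector $\bm1-\e_1$ is therefore not in the cone generated by all the rows. Since it satisfies $\bm1^\top\bm x=\sqrt{K-1}\|\bm x\|_2$, the SSC fails for the whole crowd and for every subset of it.

{\bf Co-occurrences with one rank-deficient annotator.}
Let $K=3$. Annotator $m$ answers $1$ with probabilities $0,1,x$ in the three classes, and answers $2$ otherwise. Each of its four neighbors answers $1$ with overall probability $0.1$, and answers $2$ otherwise. The posteriors of their responses ``$1$'' are $\e_1$, $\e_2$, $\e_3$ and $(x,1-x,0)^\top$.

Compare $x=1/3$ and $\bm d=(0.3,0.4,0.3)$ with $x=2/3$ and $\bm d=(0.4,0.3,0.3)$, exchanging the last two neighbors in the second model. In both models ${\sf Pr}(X_m=1)=1/2$, and the conditional probabilities of $X_m=1$ given the four responses are $0,1,\frac13,\frac23$. All co-occurrences involving $m$ thus agree. Both models have perfect specialists, yet their matrices $\A_m$ do not agree up to permutation.

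\begin{thebibliography}{99}
\bibitem{ag} M.~Abdolali and N.~Gillis. Simplex-structured matrix factorization: Sparsity-based identifiability and provably correct algorithms. arXiv:2007.11446, 2020.
\bibitem{agkm} S.~Arora, R.~Ge, R.~Kannan and A.~Moitra. Computing a nonnegative matrix factorization---provably. In \emph{STOC}, 2012.
\bibitem{bhj} I.~B\'ar\'any, A.~Hubard and J.~Jer\'onimo. Slicing convex sets and measures by a hyperplane. \emph{Discrete Comput. Geom.}, 39, 2008.
\bibitem{bg} G.~Barbarino and N.~Gillis. On the robustness of the successive projection algorithm. arXiv:2411.16195, 2024.
\bibitem{bgs} G.~Barbarino, N.~Gillis and S.~Saha. Robustness of minimum-volume nonnegative matrix factorization under an expanded sufficiently scattered condition. arXiv:2511.04291, 2025.
\bibitem{love} X.~Bing, F.~Bunea, Y.~Ning and M.~Wegkamp. Adaptive estimation in structured factor models with applications to overlapping clustering. \emph{Ann. Statist.}, 48, 2020.
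\bibitem{bbw} X.~Bing, F.~Bunea and M.~Wegkamp. A fast algorithm with minimax optimal guarantees for topic models with an unknown number of topics. \emph{Bernoulli}, 26, 2020.
\bibitem{bfg} M.~Borzechowski, J.~Fearnley, S.~Gordon, R.~Savani, P.~Schnider and S.~Weber. Two choices are enough for P-LCPs, USOs, and colorful tangents. arXiv:2402.07683, 2024.
\bibitem{crpw} V.~Chandrasekaran, B.~Recht, P.~A. Parrilo and A.~S. Willsky. The convex geometry of linear inverse problems. \emph{Found. Comput. Math.}, 12, 2012.
\bibitem{ds} A.~P. Dawid and A.~M. Skene. Maximum likelihood estimation of observer error-rates using the EM algorithm. \emph{Applied Statistics}, 28, 1979.
\bibitem{gz} R.~Ge and J.~Zou. Intersecting faces: Non-negative matrix factorization with new guarantees. In \emph{ICML}, 2015.
\bibitem{gv14} N.~Gillis and S.~A. Vavasis. Fast and robust recursive algorithms for separable nonnegative matrix factorization. \emph{IEEE Trans. Pattern Anal. Mach. Intell.}, 36, 2014.
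\bibitem{gv15} N.~Gillis and S.~A. Vavasis. Semidefinite programming based preconditioning for more robust near-separable nonnegative matrix factorization. \emph{SIAM J. Optim.}, 25, 2015.
\bibitem{gon} T.~F. Gonzalez. Clustering to minimize the maximum intercluster distance. \emph{Theoret. Comput. Sci.}, 38, 1985.
\bibitem{if21} S.~Ibrahim and X.~Fu. Crowdsourcing via annotator co-occurrence imputation and provable symmetric nonnegative matrix factorization. In \emph{ICML}, 2021.
\bibitem{ifkh} S.~Ibrahim, X.~Fu, N.~Kargas and K.~Huang. Crowdsourcing via pairwise co-occurrences: Identifiability and algorithms. In \emph{NeurIPS}, 2019. arXiv:1909.12325.
\bibitem{hcsi} C.-H. Lin, C.-Y. Chi, Y.-H. Wang and T.-H. Chan. A fast hyperplane-based minimum-volume enclosing simplex algorithm for blind hyperspectral unmixing. \emph{IEEE Trans. Signal Process.}, 64, 2016.
\bibitem{trag} P.~A. Traganitis, A.~Pag\`es-Zamora and G.~B. Giannakis. Blind multiclass ensemble classification. \emph{IEEE Trans. Signal Process.}, 66, 2018.
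\bibitem{zhang} Y.~Zhang, X.~Chen, D.~Zhou and M.~I. Jordan. Spectral methods meet EM: A provably optimal algorithm for crowdsourcing. In \emph{NIPS}, 2014.
\end{thebibliography}

\end{document}
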